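# Hierarchical Neyman-Pearson Classification under Unknown Ordinal Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Severity grades in patient data can be wrong, and the rates of misgrading are seldom known. Hierarchical Neyman-Pearson (H-NP) classification bounds the probability of assigning a patient to a milder class, but a bound for the recorded grades can fail for the true ones. We assume that misgrading is independent of the features given the true class, and that the unknown confusion matrix is nonsingular and totally nonnegative, as in common models of ordinal error. We prove that the distributions of a true class compatible with the data form a convex set, described by a linear system. This yields an umbrella algorithm whose randomized classifier controls all true under-classification errors with high probability, for every feature distribution, base method and sample size, without clean labels. Its risk is at most a Hellinger-robust oracle risk plus estimation errors. The same oracle gives a lower bound, at every distribution, for every procedure with such control at small tolerances. The two robustness radii have the same order when the base method is root-$n$ accurate. If patients are only under-diagnosed, the control levels are nondecreasing, and the classes satisfy an irreducibility condition, the algorithm attains the noise-free H-NP oracle risk in the limit.

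## 1 Introduction

Disease severity is graded by clinicians, whose conventions differ. The COVID-19 data analyzed by Wang, Wang, Li and Tong (2024), for example, pool the grades of 20 studies. For such data they proposed H-NP classification. Classes $1,\dots,\mathcal I$ are ordered from most to least severe. The probability of assigning a class-$i$ patient to a milder class must stay below a level $\alpha_i$, and the remaining errors are minimized. They left open how to obtain this control under a realistic model of label noise.

With two classes and a reasonable score, ignoring label noise is conservative but safe (Yao et al., 2023). With three classes it is unsafe. Severe patients recorded as moderate are rarely predicted to be healthy, so they make the error of the moderate class look smaller than it is. Estimating the noise does not settle the matter, because many confusion matrices explain the same data. A valid classifier must allow for all of them, and they are described by nonlinear constraints.

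We show that the ordering of the classes makes this problem convex. Our noise model is that all minors of the confusion matrix are nonnegative and its determinant is positive. Under this model we obtain four main results.

1. Every possible distribution of true class $i$ arises from noise that moves labels one step toward $i$. These distributions are the solutions of a linear system (Theorem 1).
2. The dual of this system reduces error control to one-sample tests. The resulting algorithm is valid in finite samples for any base method and satisfies an oracle inequality (Theorem 2).
3. The oracle in that inequality also limits every other valid procedure, at each distribution and sample size. The limit persists under the usual anchor condition, although that condition identifies the noise (Theorem 3).
4. Under-diagnosis at unknown rates costs nothing asymptotically, given nondecreasing levels and an irreducibility condition (Theorem 4).

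We also identify the noise matrix from unbounded class odds, without anchors for the intermediate classes, and show how to use a known part of the noise.

### 1.1 The Neyman-Pearson paradigm and label noise

The umbrella algorithm of Tong, Feng and Li (2018) controls the type I error of a binary classifier with high probability. Tian and Feng (2025) obtain approximate multi-class control from clean labels. Yao et al. (2023) adapt the binary umbrella algorithm to noisy labels, using known lower bounds on the noise to regain power.

The closest multi-class work is Zhang, Tian and Li (2026). They estimate an unknown noise matrix under an exponential tilting model and derive oracle inequalities from large-sample theory for that model. Our error control holds in finite samples and uses no model for the features. We know of no earlier guarantee of this kind for three or more classes with unknown noise and no clean labels.

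### 1.2 Identification of contaminated classes

Scott, Blanchard and Handy (2013) identify two contaminated classes under mutual irreducibility. Katz-Samuels, Blanchard and Scott (2019) treat several classes under joint irreducibility, which fails for three Gaussian classes with collinear means and a common covariance. Their label-noise result also requires the inverse noise matrix to have nonpositive off-diagonal entries, which ordinal noise typically violates.

Molinari (2008) and Henry, Kitamura and Salanié (2014) study partial identification in misclassification and mixture models. Finkelstein et al. (2021) obtain sharp bounds by linear programming when the assumptions are linear, which ours are not. That misclassification behaves differently with more than two categories was observed by Dosemeci, Wacholder and Lubin (1990).

Section 2 develops the algorithm and its optimality. Section 3 compares it with the noise-free oracle. Proofs are in the Appendix.

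## 2 H-NP classification with misgraded labels

### 2.1 Under-classification errors and the noise model

Let $X\in\mathbb R^d$ be the features, $Y\in[\mathcal I]$ the true class and $\tilde Y\in[\mathcal I]$ the recorded class. Write $P_i$ for the law of $X$ given $Y=i$, $F_j$ for its law given $\tilde Y=j$, and $\pi_i=\mathbb P(Y=i)$. We abbreviate $\int f\,dG$ to $G(f)$.

A randomized classifier $\phi$ assigns label $k$ with probability $\phi_k(x)$. With $\phi_{>i}=\sum_{k>i}\phi_k$, the H-NP problem is to minimize

$$R^c(\phi)=\sum_{k<l}\pi_lP_l(\phi_k)\quad\text{subject to}\quad R_{i\star}(\phi)=P_i(\phi_{>i})\le\alpha_i,\quad i\in[\mathcal I-1],\tag{1}$$

where $\alpha_i\in(0,1)$. We observe independent i.i.d. samples $\mathcal S_j$ from the $F_j$. We assume $\tilde Y\perp X\mid Y$, so that

$$F=MP,\qquad M_{jk}=\mathbb P(Y=k\mid\tilde Y=j).\tag{2}$$

Call a row-stochastic matrix $M$ **admissible** if it is nonsingular and all its minors are nonnegative. An admissible model is a pair $(M,P)$ with $M$ admissible and $P$ arbitrary.

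Transposition and positive diagonal scaling preserve the signs of minors, so the condition can equally be placed on $\mathbb P(\tilde Y=k\mid Y=j)$. For two classes it reads $M_{11}>M_{21}$, as in Yao et al. (2023). It covers the following mechanisms and their compositions (see Karlin, 1968):

- errors of at most one grade, with each class graded correctly more than half of the time;
- a rater who perceives severity with Gaussian error and applies arbitrary cut points;
- drift of the grade according to a birth-and-death process.

**Example.** Let $P_j=N(2j,1)$ for $j=1,2,3$, with $F_1=P_1$, $F_2=0.3P_1+0.7P_2$ and $F_3=P_3$. Predict class 3 when $X>t$. Order-statistic calibration at $\alpha_2=0.05$ drives $F_2(X>t)$ to $0.05$. The true error $P_2(X>t)$ then tends to about $0.071$, so the violation probability tends to one.

We allow any objective of the form

$$J(\phi)=\sum_{j,k}w_{jk}F_j(\phi_k),\qquad\|w\|=\sum_j\max_k|w_{jk}|.$$

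The true risk $R^c$ corresponds to $w_{jk}=\sum_{l>k}\pi_l(M^{-1})_{lj}$. Its analogue for the recorded labels is another choice. Errors in estimating $w$ will affect the risk but never the error control.

### 2.2 The true classes compatible with the data

For a vector $G=(G_1,\dots,G_{\mathcal I})$ of finite measures, let $\mathcal Q_i(G)$ be the set of probability measures $Q$ such that

$$a_jG_j=\mu_{j-1}+\mu_j+\mathbf 1\{j=i\}\,Q,\qquad j\in[\mathcal I],\tag{3}$$

for some numbers $a_j\ge0$ and finite measures $\mu_j\ge0$ with $\mu_0=\mu_{\mathcal I}=0$. The measure $\mu_j$ represents a population shared by grades $j$ and $j+1$.

**Theorem 1.** *Let $F$ be any vector of probability measures and let $i\in[\mathcal I]$. The following are equivalent.*

*(a) $Q=P_i$ for some admissible model with $MP=F$.*

*(b) $Q\in\mathcal Q_i(F)$.*

*(c) $Q=P_i$ for some admissible model with $MP=F$ in which every wrong label is one step from the true class, in the direction of $i$.*

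*In particular, the set of possible $P_i$ is convex.*

For three classes, $\mathcal Q_2(F)$ consists of the normalized nonzero measures $F_2-bF_1-cF_3\ge0$ with $b,c\ge0$. Likewise, $\mathcal Q_1(F)$ consists of the normalized nonzero measures $F_1-b(F_2-cF_3)\ge0$ with $b,c\ge0$ and $F_2-cF_3\ge0$.

In general the $\mu_j$ are partial alternating sums of the $a_jF_j$. Their nonnegativity is related to the Gantmacher-Krein inequalities for partial Laplace expansions (see Fallat and Vishwakarma, 2024). Theorem 1 shows that these conditions are also sufficient.

To allow for sampling error, let $H^2(G,G')=\int(\sqrt{dG}-\sqrt{dG'})^2$, and let $B(G,r)$ be the closed $H$-ball of probability measures around $G$. Define

$$\mathcal Q_i(F,r)=\bigcup\{\mathcal Q_i(G):G_j\in B(F_j,r)\text{ for all }j\}.$$

This set is convex, because each $a_jG_j$ ranges over a convex cone. Call $\phi$ **$r$-safe at $F$** if $Q(\phi_{>i})\le\alpha_i$ for all $i<\mathcal I$ and all $Q\in\mathcal Q_i(F,r)$. The constant classifier 1 is always $r$-safe. Our benchmark is the robust oracle risk

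$$V(r)=\inf\{J(\phi):\phi\text{ is $r$-safe at }F\}.$$

### 2.3 An umbrella algorithm with high probability control

A **certificate** for $(\phi,i)$ at $(F,r)$ is a family of bounded functions $h_1,\dots,h_{\mathcal I}$ satisfying

$$h_i\ge\phi_{>i}-\alpha_i,\qquad h_j+h_{j+1}\ge0\ \ (j<\mathcal I),\qquad\sup_{G\in B(F_j,r)}G(h_j)\le0\ \ (j\le\mathcal I).\tag{4}$$

**Lemma 1.** *If $(\phi,i)$ has a certificate at $(F,r)$ for every $i<\mathcal I$, then $\phi$ is $r$-safe at $F$. On a finite space with $r>0$, the converse holds.*

For example, take three classes, $r=0$, and a set $D$ containing every point at which class 3 may be predicted. The functions $h_2=\mathbf 1_D-\alpha_2$ and $h_1=h_3=-h_2$ show that

$$F_2(D)\le\alpha_2\le\min\{F_1(D),F_3(D)\}\quad\Longrightarrow\quad R_{2\star}(\phi)\le\alpha_2$$

under every admissible noise. One can thus protect the moderate class by also charging its error budget for a region typical of severe patients.

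The noise matrix does not appear in (4), and each distributional condition involves a single recorded class. We test these conditions by a form of the construction of Le Cam (1973) and Birgé (1983).

**Lemma 2.** *On a finite space, let $r>0$, let $h$ take a positive value, and suppose $G(h)\le0$ for all $G\in B(G_0,r)$. There is a function $u>0$ such that, for probability measures $G$,*

$$G(u)\le1\ \text{ if }G(h)\ge0,\qquad G(1/u)\le e^{-r^2/4}\ \text{ if }G\in B(G_0,r/2).$$

A **base method** uses training data to produce a map $z$ from $\mathbb R^d$ onto a finite set $\mathcal Z$, estimates $\hat F_j$ of the laws of $z(X)$ under $F_j$, and weights $\hat w$. For instance, $z$ may round the class probabilities of any fitted classifier, and $\hat F_j$ may be cell frequencies. For a classifier $\psi$ on $\mathcal Z$, put $\hat J(\psi)=\sum_{j,k}\hat w_{jk}\hat F_j(\psi_k)$.

> **Algorithm 1: H-NP umbrella algorithm for unknown ordinal noise**
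>
> **Input:** samples $\mathcal S_j$; levels $\alpha_i$; tolerance $\delta\in(0,1)$; a base method.
>
> 1. Split each $\mathcal S_j$ into $\mathcal S_{js}$ and $\mathcal S_{jt}$, and set $n=\min_j|\mathcal S_{jt}|\ge1$. Compute $z,\hat F,\hat w$ from the $\mathcal S_{js}$.
> 2. Let $\psi^0$ minimize $\hat J$ subject to $\psi_{>i}\le\alpha_i$ pointwise for all $i<\mathcal I$.
> 3. For $s=1,\dots,\lceil\log_2n\rceil$, with $r_s=2^{1-s}$:
>    - Minimize $\hat J(\psi)$ jointly over $\psi$ and certificates $(h^i_j)_j$ for $(\psi,i)$ at $(\hat F,r_s)$, $i<\mathcal I$. Call the classifier $\psi^s$.
>    - For each $h^i_j$ that takes a positive value, obtain $u$ from Lemma 2 with $G_0=\hat F_j$ and $r=r_s$. Check that $\prod_{X\in\mathcal S_{jt}}u(z(X))\ge1/\delta$.
>    - If a check fails, return $\hat\phi=\psi^{s-1}\circ z$.
> 4. If no check fails, return the last classifier, composed with $z$.

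Each minimization is a convex program in $O(\mathcal I^2|\mathcal Z|)$ variables. By Lemma 1 its feasible classifiers form a compact set, so the minimum is attained.

To measure the accuracy of the base method, let $\Gamma$ be any Markov kernel that sends each $\zeta\in\mathcal Z$ to a distribution on the cell $z^{-1}(\zeta)$. Put

$$\varepsilon=\max_jH(\hat F_j\Gamma,F_j).$$

The kernel may depend on $F$ and the training data. The algorithm uses neither $\Gamma$ nor $\varepsilon$.

**Theorem 2.** *In every admissible model, for every base method, the following hold conditionally on the training data.*

*(a) With probability at least $1-\delta$, $R_{i\star}(\hat\phi)\le\alpha_i$ simultaneously for all $i<\mathcal I$.*

*(b) For each $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$J(\hat\phi)\le V\!\left(5\varepsilon+4\sqrt{\frac{\log\{2\mathcal I^2/(\delta\beta)\}}{n}}\right)+4\|w\|\varepsilon+2\|\hat w-w\|.\tag{5}$$

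**Remark 1.**

a) Every check uses the full tolerance $\delta$. This combines intersection-union testing (Berger, 1982) with fixed-sequence testing, as used for risk control by Angelopoulos et al. (2025). A poor base method or a small sample gives a conservative classifier, possibly $\psi^0$.

b) For every $F$, histograms give $\varepsilon\to0$ in probability. Take refining finite partitions that generate the Borel sets and have $o(\min_j|\mathcal S_{js}|)$ cells. Let $\Gamma$ condition $\sum_jF_j$ on each cell, and apply martingale convergence.

c) For a fitted generative model, $\varepsilon$ is at most its Hellinger error plus a rounding error. The latter can be made arbitrarily small, and (5) does not otherwise depend on $|\mathcal Z|$.

### 2.4 Optimality

An **anchor set** for class $k$ is a set $A_k$ with $P_k(A_k)>0$ and $P_l(A_k)=0$ for $l\ne k$.

**Theorem 3.** *Let $\hat\phi$ be any procedure using samples of fixed sizes with total $N$. Suppose that $\mathbb P(R_{i\star}(\hat\phi)>\alpha_i)\le\delta_i$ for all $i<\mathcal I$ in every admissible model. Then, for every $F$, every $w$ and every $r\ge0$,*

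$$\mathbb P_F\{J(\hat\phi)<V(r)\}\le\sum_{i<\mathcal I}\left(\sqrt{\delta_i}+r\sqrt N\right)^2.$$

*It suffices that the hypothesis hold in the admissible models where $M$ is tridiagonal and every class has an anchor set.*

If $\sum_i\delta_i\le1/8$, every valid procedure therefore has risk at least $V((8\mathcal IN)^{-1/2})$ with probability at least $1/2$. This holds even for a procedure designed for the given $F$.

Now fix $\mathcal I$, $\delta$ and $\beta$, and suppose that $n\asymp N$ and that $\varepsilon$ and $\|\hat w-w\|$ are $O(N^{-1/2})$. Then (5) is $V(CN^{-1/2})+O(N^{-1/2})$. The two bounds agree up to a constant factor in the radius and an additive root-$N$ term. No margin or detection condition is involved.

**Proposition 1.** *If $F_1,\dots,F_{\mathcal I}$ are linearly independent, then $V(r)\to V(0)$ as $r\to0$. If $F$ comes from an admissible model in which every class has an anchor set, then $V(r)-V(0)=O(r)$.*

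Thus histograms and consistent weights give $J(\hat\phi)\le V(0)+o_P(1)$ at every linearly independent $F$. By Theorem 3, no valid procedure falls below $V(0)$ with probability greater than $\sum_i\delta_i$.

## 3 The price of unknown noise

### 3.1 Identification without anchors

Intermediate grades often have no anchor sets, since moderate patients resemble both neighboring classes. A weaker condition suits ordered classes.

**Condition U.** For every $j$ and $c>0$, neither $\sum_{k>j}P_k\ge cP_j$ nor $\sum_{k<j}P_k\ge cP_j$ holds.

Equivalently, the odds of class $j$ against all milder classes are essentially unbounded, as are its odds against all more severe classes. The former odds underlie the scores of Wang et al. (2024). Condition U holds for Gaussian classes with a common covariance and distinct means ordered along a line. It also follows from **joint irreducibility**, which requires that $\sum_kc_kP_k\ge0$ only when all $c_k\ge0$. Anchor sets imply joint irreducibility.

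**Proposition 2.** *Each $F$ arises from at most one admissible model satisfying Condition U.*

Under Condition U, the true risk $R^c$ is therefore determined by the law of $(X,\tilde Y)$. Theorem 3 shows that identification does not lower the price of finite-sample control.

That price can be positive. Take two classes with disjoint supports, $F_1=0.8P_1+0.2P_2$, $F_2=P_2$ and $\alpha_1=0.05$. The noise-free oracle has zero risk. Since $F_1\in\mathcal Q_1(F)$, every $0$-safe classifier has $P_2(\phi_2)\le0.25$.

### 3.2 Under-diagnosis

Suppose now that $M$ is lower triangular, so that a recorded grade is never more severe than the truth. This is the kind of noise in the Example of Section 2.1.

To estimate the weights of $R^c$ we use a minimum-volume criterion, following Li et al. (2021). Consider all admissible $(M',P')$ for which each $(M'P')_j$ is within $|\mathcal S_{js}|^{-1/4}$ of the empirical law of $\mathcal S_{js}$ on every rectangle. Let $\hat M$ minimize $\det M'$ over these models, to within $1/n$. Obtain $\hat w$ by substituting $\hat M$ for $M$ and $\tilde\pi\hat M$ for $\pi$. Here $\tilde\pi$ is the row vector of recorded class proportions, assumed known or consistently estimated.

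**Theorem 4.** *Let $\alpha_1\le\dots\le\alpha_{\mathcal I-1}$, and let $M$ be admissible and lower triangular. Suppose that either*

*(a) $M$ is bidiagonal and Condition U holds, or*

*(b) the $P_k$ are jointly irreducible.*

*Then the $0$-safe classifiers are exactly those feasible for (1). Suppose also that all split sizes tend to infinity and $\varepsilon\to0$ in probability. Then Algorithm 1 with the weights above satisfies*

$$R^c(\hat\phi)\le\inf\{R^c(\phi):R_{i\star}(\phi)\le\alpha_i\text{ for all }i<\mathcal I\}+o_P(1).$$

The algorithm is not told that the noise is one-sided, and Theorem 2(a) protects it when the noise is two-sided. Theorem 4 covers both the Example and the case $M=I$.

### 3.3 Using a known part of the noise

Suppose that $F=M_0MP$, where $M_0$ is a known invertible row-stochastic matrix and $M$ is unknown and admissible. For two classes, the lower bounds on the noise assumed by Yao et al. (2023) imply such a factorization.

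Put $W=M_0^{-1}$, and let $V_0$ be the infimum of $J$ over classifiers that are $0$-safe at $WF$. In Step 3, replace the last condition of (4) by

$$\sum_kt_{jk}\le0,\qquad t_{jk}=\max_{G\in B(\hat F_k,r_s)}W_{jk}G(h_j).$$

Solve each program to within $1/n$, and check each function $W_{jk}h_j-t_{jk}$ on $\mathcal S_{kt}$.

**Corollary 1.** *In this model the modified algorithm satisfies Theorem 2(a). If the $F_j$ are linearly independent, $n\to\infty$, and $\varepsilon+\|\hat w-w\|\to0$ in probability, then $J(\hat\phi)\le V_0+o_P(1)$. Every procedure valid throughout this model with tolerances $\delta_i$ has $\mathbb P_F\{J(\hat\phi)<V_0\}\le\sum_i\delta_i$.*

## 4 Discussion

For totally nonnegative noise, the possible distributions of each true class form an explicit convex set. Its dual gives certificates that can be tested on recorded labels, and its least favorable members limit every valid procedure. Theorem 1 is not specific to classification. It gives sharp bounds on the mean of any bounded outcome within a level of an ordinal exposure misclassified in this way.

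Several limits remain. Noise that depends on the features is not covered. Our classifiers are randomized, and we have not studied them numerically. The estimator $\hat M$ solves a nonconvex problem, although error control does not depend on it. We prove its consistency only under the assumptions of Theorem 4. Finally, we do not use prior upper bounds on the noise, which could lower $V(0)$ when the recorded classes overlap heavily.

## References

Angelopoulos, A., Bates, S., Candès, E., Jordan, M. and Lei, L. (2025). Learn then test. *Ann. Appl. Stat.*

Berger, R. (1982). Multiparameter hypothesis testing and acceptance sampling. *Technometrics*.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*.

Dosemeci, M., Wacholder, S. and Lubin, J. (1990). Does nondifferential misclassification of exposure always bias a true effect toward the null value? *Am. J. Epidemiol.*

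Fallat, S. and Vishwakarma, P. (2024). Inequalities for totally nonnegative matrices: Gantmacher-Krein, Karlin, and Laplace. *Linear Algebra Appl.*

Finkelstein, N., Adams, R., Saria, S. and Shpitser, I. (2021). Partial identifiability in discrete data with measurement error. arXiv:2012.12449.

Fomin, S. and Zelevinsky, A. (2000). Total positivity: tests and parametrizations. *Math. Intelligencer*.

Henry, M., Kitamura, Y. and Salanié, B. (2014). Partial identification of finite mixtures in econometric models. *Quant. Econ.*

Hoffman, A. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Katz-Samuels, J., Blanchard, G. and Scott, C. (2019). Decontamination of mutual contamination models. *JMLR*.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*

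Li, X., Liu, T., Han, B., Niu, G. and Sugiyama, M. (2021). Provably end-to-end label-noise learning without anchor points. *ICML*.

Scott, C., Blanchard, G. and Handy, G. (2013). Classification with asymmetric label noise. *COLT*.

Tian, Y. and Feng, Y. (2025). Neyman-Pearson multi-class classification via cost-sensitive learning. *JASA*.

Tong, X., Feng, Y. and Li, J. J. (2018). Neyman-Pearson classification algorithms and NP receiver operating characteristics. *Sci. Adv.*

Wang, L., Wang, Y. X. R., Li, J. J. and Tong, X. (2024). Hierarchical Neyman-Pearson classification for prioritizing severe disease categories in COVID-19 patient data. *JASA*. arXiv:2210.02197.

Yao, S., Rava, B., Tong, X. and James, G. (2023). Asymmetric error control under imperfect supervision. *JASA*.

Zhang, Q., Tian, Q. and Li, P. (2026). Neyman-Pearson multiclass classification under label noise via empirical likelihood. arXiv:2603.21623.

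## Appendix A: Proofs of the main results

For measures, $\|\cdot\|$ is the total variation norm, so $\|G-G'\|\le2H(G,G')$ for probability measures. A Markov kernel $\Lambda$ does not increase $H$. Applying it to (3) shows that

$$Q\in\mathcal Q_i(G)\ \Longrightarrow\ Q\Lambda\in\mathcal Q_i(G\Lambda).\tag{6}$$

### A.1 Proof of Theorem 1

We use the Loewner-Whitney theorem (see Fomin and Zelevinsky, 2000): every nonsingular matrix with nonnegative minors is a product of positive diagonal matrices and matrices $I+tE_{kl}$ with $t\ge0$ and $|k-l|=1$. Here $E_{kl}$ is a matrix unit.

**(a) implies (b).** For $G=P$, system (3) holds with $Q=P_i$, $a_i=1$, and all other $a_j$ and all $\mu_j$ zero. We show that it remains solvable, with the same $Q$, when $G$ is multiplied on the left by one factor.

A diagonal factor only rescales the $a_j$. The factor $I+tE_{kl}$ replaces $G_k$ by $G_k+tG_l$. Add $ta_kG_l$ to $\mu_{\min(k,l)}$, and add $ta_k$ to $a_l$. Both sides of equations $k$ and $l$ increase by $ta_kG_l$, and no other equation changes. After all factors have been applied, $G=F$.

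**(b) implies (c).** Take a solution of (3) with $G=F$. Let $[l,m]$ be the largest interval containing $i$ for which $\mu_l,\dots,\mu_{m-1}$ are all nonzero. Then $\mu_{l-1}=\mu_m=0$, and $a_j>0$ for $j\in[l,m]$. Define probability measures by

$$P_i=Q,\qquad P_j\propto\mu_j\ \ (l\le j<i),\qquad P_j\propto\mu_{j-1}\ \ (i<j\le m),$$

and $P_j=F_j$ otherwise. Dividing (3) by $a_j$ for $j\in[l,m]$ gives $F=MP$ with $M$ row-stochastic and $M=D(I+L+U)$. Here $D$ is positive diagonal, $L\ge0$ is supported on entries $(j,j-1)$ with $j\le i$, and $U\ge0$ is supported on entries $(j,j+1)$ with $j\ge i$.

These supports are the pattern in (c), and they give $LU=0$. Hence $M=D(I+L)(I+U)$. Nonnegative bidiagonal matrices have nonnegative minors, so $M$ is admissible by the Cauchy-Binet formula.

Finally, (c) implies (a), and convexity follows because (3) is linear in $(a,\mu,Q)$. ∎

### A.2 Proofs of Lemmas 1 and 2

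**Lemma 1.** Put $g=\phi_{>i}-\alpha_i$. If (3) holds with $G_j\in B(F_j,r)$, then (4) gives

$$0\ge\sum_ja_jG_j(h_j)=Q(h_i)+\sum_{j<\mathcal I}\mu_j(h_j+h_{j+1})\ge Q(g).$$

For the converse, take $h=0$ if $g\le0$ everywhere. Otherwise define

$$D_j=\{aG:a>0,\ G\text{ a strictly positive probability vector},\ H(G,F_j)<r\},$$

$$C=\{(\mu_{j-1}+\mu_j+\mathbf 1\{j=i\}Q)_j:\mu_1,\dots,\mu_{\mathcal I-1},Q\ge0,\ Q(g)>0\},$$

where $\mu_0=\mu_{\mathcal I}=0$. The sets $D=\prod_jD_j$ and $C$ are nonempty convex cones, and $D$ is open. They are disjoint because $\phi$ is $r$-safe. Hence some nonzero $h=(h_j)$ is nonpositive on $D$ and nonnegative on $C$.

The closure of $D_j$ contains $0$ and $B(F_j,r)$, which gives the last condition of (4). Letting $Q\to0$ in $C$ gives $h_j+h_{j+1}\ge0$. Setting $\mu=0$ and taking limits gives $Q(h_i)\ge0$ whenever $Q\ge0$ and $Q(g)\ge0$. By Farkas' lemma, $h_i\ge cg$ for some $c\ge0$.

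Each $D_j$ contains a strictly positive vector, so $h_j\ge0$ forces $h_j=0$. If $c=0$, then $h_i=0$, so $h_{i\pm1}\ge0$ and these vanish too. Continuing gives $h=0$, a contradiction. Thus $c>0$, and $h/c$ is a certificate. ∎

**Lemma 2.** Let $\mathcal N=\{G:G(h)\ge0\}$. Since $h$ takes a positive value, each $G\in\mathcal N$ is a limit of laws under which $h$ has positive mean. Hence $H(G,G_0)\ge r$. For $G'\in B(G_0,r/2)$ we get $H(G,G')\ge r/2$, and so

$$\inf_{u>0}\{G(u)+G'(1/u)\}=2\sum_\zeta\sqrt{G(\zeta)G'(\zeta)}\le2(1-r^2/8)<2e^{-r^2/8}.$$

The expression in braces is convex in $u$ and affine in $(G,G')$, which ranges over a compact convex set. By Sion's minimax theorem, some $u>0$ satisfies

$$\max_{G\in\mathcal N}G(u)+\max_{G'\in B(G_0,r/2)}G'(1/u)\le2e^{-r^2/8}.$$

The product of the two maxima is then at most $e^{-r^2/4}$. Rescale $u$ so that the first equals one. ∎

### A.3 Proof of Theorem 2

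Condition on the training data. The classifiers, certificates and test functions of all stages are then fixed.

**(a)** Let $s^*$ be the first stage at which $F_j(h^i_j\circ z)>0$ for some $(i,j)$, with $s^*=\infty$ if there is none. By Lemma 1 with $r=0$, every earlier classifier is $0$-safe at $F$. By Theorem 1, each of them satisfies all the true constraints.

If $s^*<\infty$, fix one such pair $(i,j)$. Its test function has mean at most one under $F_j$. By Markov's inequality its check passes with probability at most $\delta$. Unless that check passes, the output comes from a stage before $s^*$.

**(b)** Put $q=\delta\beta/(2\mathcal I^2)$, $\rho=\sqrt{\log(1/q)/n}$ and $\bar r=2\max(\varepsilon,\rho)$. The law of $z(X)$ under $F_j$ lies in $B(\hat F_j,\varepsilon)$. If $r_s\ge\bar r$, Lemma 2 and Markov's inequality applied to $\prod1/u$ show that a given check fails with probability at most $\delta^{-1}e^{-nr_s^2/4}$. The probability of any failure at these stages is therefore at most

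$$\mathcal I^2\delta^{-1}\sum_{t\ge0}q^{4^t}\le2\mathcal I^2q/\delta=\beta.$$

The smallest radius is at most $2/n<\bar r$. Outside the failure event, the returned stage $s$ thus has $r_s<2\bar r\le4\varepsilon+4\rho$. We include stage $0$ by setting $r_0=2$, for which safety is exactly the pointwise constraint of Step 2.

Let $\phi$ be $(5\varepsilon+4\rho)$-safe at $F$, and let $\Gamma\phi$ be the classifier on $\mathcal Z$ obtained by averaging $\phi$ with $\Gamma$. If $Q\in\mathcal Q_i(\hat F,r_s)$, then $Q\Gamma\in\mathcal Q_i(F,r_s+\varepsilon)$ by (6) and the triangle inequality. So $\Gamma\phi$ is $r_s$-safe at $\hat F$, and Lemma 1 gives $\hat J(\psi^s)\le\hat J(\Gamma\phi)$.

Every classifier $\phi'$ on $\mathbb R^d$ satisfies

$$|\hat J(\Gamma\phi')-J(\phi')|\le2\|w\|\varepsilon+\|\hat w-w\|.\tag{7}$$

Apply (7) to $\phi$ and to $\hat\phi$, noting that $\Gamma\hat\phi=\psi^s$. Taking the infimum over $\phi$ proves (5). ∎

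### A.4 Proof of Theorem 3

The proof combines a least favorable distribution argument with Le Cam's two-point method. Let $\nu=\sum_jF_j$. Define $\mathcal Q_i^\nu$ like $\mathcal Q_i(F,r)$, with the added restriction $G_j\ll\nu$. It is convex, and its members are dominated by $\nu$.

**Step 1: reduction to dominated laws.** Suppose $Q(\phi_{>i})\le\alpha_i$ for all $i$ and all $Q\in\mathcal Q_i^\nu$. We show that $J(\phi)\ge V(r)$.

Change $\phi$ to predict class 1 on the $\nu$-null set where some $\phi_{>i}$ exceeds its essential supremum. This leaves $J$ unchanged. Take $Q\in\mathcal Q_i(G)$ with $G_j\in B(F_j,r)$, and let $\eta>0$. Choose a $\nu$-null set $E$ carrying the singular parts of all $G_j$, and a probability measure $\lambda\ll\nu$ with $\lambda(\phi_{>i})\ge\sup\phi_{>i}-\eta$.

Let the kernel $\Lambda$ fix points outside $E$ and send points of $E$ to $\lambda$. Then $F_j\Lambda=F_j$ and $G_j\Lambda\ll\nu$, so $Q\Lambda\in\mathcal Q_i^\nu$ by (6). Therefore

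$$Q(\phi_{>i})\le(Q\Lambda)(\phi_{>i})+\eta\le\alpha_i+\eta.$$

The modified classifier is $r$-safe, as required.

**Step 2: one least favorable law per class.** Fix $\eta>0$. The set $\Phi=\{\phi:J(\phi)\le V(r)-\eta\}$ is convex and weak-star compact in $L^\infty(\nu)^{\mathcal I}$. We may assume it is nonempty.

By Step 1, each member violates a constraint indexed by some $i$ and $Q\in\mathcal Q_i^\nu$. By compactness, finitely many pairs $(i_t,Q_t)$ suffice. The image of $\Phi$ under $\phi\mapsto(Q_t(\phi_{>i_t})-\alpha_{i_t})_t$ is then compact, convex and disjoint from the nonpositive orthant. Separation gives weights $\gamma_t\ge0$ with

$$\sum_t\gamma_t\{Q_t(\phi_{>i_t})-\alpha_{i_t}\}>0\qquad\text{for all }\phi\in\Phi.$$

Let $Q_i^*$ be the weighted average of the $Q_t$ with $i_t=i$, or $F_i$ if their total weight is zero. By convexity, $Q_i^*\in\mathcal Q_i^\nu$. Every $\phi\in\Phi$ has $Q_i^*(\phi_{>i})>\alpha_i$ for some $i$.

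**Step 3: change of measure.** Let $E_i=\{Q_i^*(\hat\phi_{>i})>\alpha_i\}$. By Theorem 1, $Q_i^*$ is class $i$ of an admissible tridiagonal model $(M,P)$ whose recorded laws $G_j$ lie in $B(F_j,r)$. Hence $\mathbb P_G(E_i)\le\delta_i$.

Squared Hellinger distance is subadditive over products, so

$$\sqrt{\mathbb P_F(E_i)}\le\sqrt{\mathbb P_G(E_i)}+H(\mathbb P_F,\mathbb P_G)\le\sqrt{\delta_i}+r\sqrt N.$$

Since $\{\hat\phi\in\Phi\}\subseteq\bigcup_iE_i$, a union bound and $\eta\downarrow0$ prove the inequality.

For the last assertion, choose distinct points $x_k$ that are atoms of none of the $P_l$. Replace each $P_k$ by its mixture with the point mass at $x_k$, giving the point mass weight $t$. Every class now has an anchor set, and event probabilities change by at most $Nt$. Validity in this model gives

$$\mathbb P_G\{(1-t)Q_i^*(\hat\phi_{>i})>\alpha_i\}\le\delta_i+Nt.$$

Letting $t\downarrow0$ recovers $\mathbb P_G(E_i)\le\delta_i$. ∎

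### A.5 Proof of Proposition 1

In (3), $Q=\sum_j(-1)^{j-i}a_jG_j$, and each $\mu_l$ is a partial alternating sum of the $a_jG_j$. Linear independence gives $\sigma>0$ with $\|\sum_jc_jF_j\|\ge\sigma\|c\|_1$ for all $c$. If $\max_j\|G_j-F_j\|\le2r\le\sigma/2$, then $\|Q\|=1$ forces $\|a\|_1\le2/\sigma$. Define

$$\Delta(r)=\max_i\sup_{Q\in\mathcal Q_i(F,r)}\ \inf_{Q'\in\mathcal Q_i(F)}\|Q-Q'\|.$$

Any sequence of solutions with $r\to0$ has a subsequence along which $a$ converges. Along it, $Q$ and the $\mu_l$ converge in norm to a solution of (3) at $F$. Thus $\Delta(r)\to0$.

With anchor sets, the $F_j$ are linearly independent, and a linear combination of them is nonnegative exactly when it gives nonnegative mass to each anchor set. The vectors $a$ that solve (3) at $F$ therefore form a nonempty polyhedron. A solution at $G$ violates its defining inequalities by $O(r)$. Hoffman's (1952) lemma bounds the distance to a nonempty polyhedron by a constant times the largest violation. Hence $\Delta(r)=O(r)$.

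Finally, mix any $0$-safe classifier with the constant classifier 1, giving the latter weight $t=\min\{1,\Delta(r)/\min_i\alpha_i\}$. The mixture is $r$-safe because $(1-t)(\alpha_i+\Delta(r))\le\alpha_i$. So $0\le V(r)-V(0)\le2\|w\|t$. ∎

### A.6 Proof of Proposition 2

Condition U has the following consequence:

$$\text{if }\textstyle\sum_kc_kP_k\ge0\text{ and }c\ne0,\text{ then the first and last nonzero }c_k\text{ are positive.}\tag{8}$$

Indeed, a negative first coefficient $c_j$ would give $|c_j|P_j\le\|c\|_\infty\sum_{k>j}P_k$, and the other case is symmetric. Applying (8) to $\pm c$ shows that the $P_k$ are linearly independent.

The leading principal minors of $M$ are positive, by the Loewner-Whitney factorization and the Cauchy-Binet formula. The entries of its successive Schur complements are ratios of minors, so they are nonnegative.

Perform Gaussian elimination on the rows of $F=MP$. At step $j$, the remaining rows are measures $F'_k=\sum_{l\ge j}A_{kl}P_l$ for $k\ge j$, with $A\ge0$ and $A_{jj}>0$. For $k>j$, the measure $F'_k-cF'_j$ is nonnegative at $c=A_{kj}/A_{jj}$, because the next Schur complement is nonnegative. By (8), it is not nonnegative for larger $c$. Each multiplier is thus determined by the current measures.

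Consequently $F$ determines the final rows $T_j=\sum_{l\ge j}U_{jl}P_l$, where $U\ge0$ and $U_{jj}>0$. Normalizing $T_{\mathcal I}$ gives $P_{\mathcal I}$. Suppose $P_{j+1},\dots,P_{\mathcal I}$ are known. For $l=\mathcal I,\dots,j+1$ in turn, subtract from $T_j$ the largest multiple of $P_l$ that leaves a nonnegative measure. By (8), this removes exactly $U_{jl}P_l$. The remainder is proportional to $P_j$.

Thus $F$ determines $P$, and linear independence determines $M$. ∎

### A.7 Proof of Theorem 4

Condition U holds in both cases. We first prove that

$$\mathcal Q_i(F)\subseteq\operatorname{conv}(P_1,\dots,P_i),\qquad i\in[\mathcal I].\tag{9}$$

Take a solution of (3) at $F$, and let $m$ be the largest index with $a_m>0$. If $m>i$, then $\mu_m=0$ and

$$a_mM_{mm}P_m\le a_mF_m=\mu_{m-1}\le a_{m-1}F_{m-1}\le a_{m-1}\sum_{k<m}P_k,$$

contrary to Condition U. So $m=i$, $\mu_i=0$, and $Q$ lies in the span of $P_1,\dots,P_i$. This proves (9) in case (b).

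In case (a), put $\xi_j=\mu_j$ for $j<i$ and $\xi_i=Q$. Then $\xi_1=a_1P_1$ and $\xi_j=a_jF_j-\xi_{j-1}\ge0$. With the convention $P_0=0$, suppose $\xi_{j-1}$ is a nonnegative combination of $P_{j-2}$ and $P_{j-1}$. The coefficient of $P_{j-2}$ in $\xi_j$ is nonpositive, hence zero by (8). Applying (8) again, the coefficients of $P_{j-1}$ and $P_j$ are nonnegative. Induction proves (9).

If $\phi$ is feasible for (1) and $Q\in\mathcal Q_i(F)$, then

$$Q(\phi_{>i})\le\max_{j\le i}P_j(\phi_{>i})\le\max_{j\le i}P_j(\phi_{>j})\le\alpha_i.$$

The converse holds because $P_i\in\mathcal Q_i(F)$. This proves the first assertion.

We next show that $\hat M\to M$ in probability. By Theorem 1 and (9), any admissible $(M',P')$ with $M'P'=F$ has $P'=AP$ for a lower triangular stochastic matrix $A$. Linear independence gives $M=M'A$. Hence $\det M'\ge\det M$, with equality only if $A=I$ and $M'=M$.

Rectangles form a VC class, so the true model meets the constraints defining $\hat M$ with probability tending to one. It therefore suffices to show that $M_n\to M$ for admissible sequences $(M_n,P^{(n)})$ such that $M_nP^{(n)}\to F$ uniformly on rectangles and $\limsup\det M_n\le\det M$.

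The $F_j$ are linearly independent as functions on rectangles, and $P^{(n)}$ is bounded. So $M_n^{-1}$ is bounded, by the argument at the start of A.5. Every subsequential limit $M'$ is then admissible. Moreover, $M'^{-1}F$ is nonnegative on rectangles, and hence is a vector of probability measures. Since $\det M'\le\det M$, we conclude that $M'=M$.

Thus $\hat w\to w$ in probability. Theorem 2(b) with $\beta=1/n$ and Proposition 1 complete the proof. ∎

### A.8 Proof of Corollary 1

Here $WF=MP$. If $(WF)_j(h_j\circ z)>0$ and $\sum_kt_{jk}\le0$, then $W_{jk}h_j\circ z-t_{jk}$ has positive mean under $F_k$ for some $k$. The argument of A.3(a) therefore gives the error control. The lower bound is the argument of A.4 with $r=0$, applied to $WF$. Its alternative models all have the same recorded laws $F$.

For consistency, fix $\eta>0$. The argument of A.5 uses only closeness in total variation, and it allows signed $G_j$. It gives $\tau>0$ and a classifier $\phi$ with $J(\phi)\le V_0+\eta$ such that $Q(\phi_{>i})\le\alpha_i$ whenever $Q\in\mathcal Q_i(G)$ and $\max_j\|G_j-(WF)_j\|\le\tau$.

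Fix $r>0$ with $4r\max_j\sum_k|W_{jk}|\le\tau$, and suppose $\varepsilon<r$. In the proof of Lemma 1, replace $D_j$ by the open convex cone generated by the vectors $\sum_kW_{jk}G_k$, where each $G_k$ is a strictly positive probability vector with $H(G_k,\hat F_k)<r$.

This cone contains a strictly positive vector. To see this, let $G_k$ be the law of $z(X)$ under $F_k$, mixed with a small common amount of the uniform law, and use that the rows of $W$ sum to one. By (6) and the choice of $r$, the product of these cones is disjoint from the cone $C$ associated with $\Gamma\phi$. The same separation argument gives $\Gamma\phi$ modified certificates at radius $r$, and these remain valid at smaller radii.

By Lemma 2, with probability tending to one the algorithm passes the finitely many stages up to the first with $r_s\le r$. On this event $\hat J(\Gamma\hat\phi)\le\hat J(\Gamma\phi)+1/n$. Inequality (7) gives $J(\hat\phi)\le V_0+\eta+o_P(1)$, and $\eta$ was arbitrary. ∎
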